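\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\Act}{Act}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bad}{\mathtt{bad}}
\newcommand{\goal}{\mathtt{g}}

\begin{document}
\title{Automaton States Plus Dimension: The Number of Modules Needed for Continuous Motion Planning with Temporal Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how many continuous actors a modular controller needs in order to carry out a linear temporal logic (LTL) task in a Markov decision process with continuous states and actions. The usual architecture has one actor per automaton state. We show that it can have satisfaction probability zero, for every choice of networks, on a task that can be completed surely and robustly. Now let the task have a deterministic Rabin automaton with $N$ states in which the outcome is still open, and let the state space have dimension $n$. We prove that $N+n$ ReLU actors, shared through an explicit gating layer, achieve every satisfaction probability that an arbitrary policy can guarantee against a slightly larger disturbance. No ergodicity, controllability or transition density is assumed. The count is optimal for all $N,n\geq1$: on a patrol task, any $N+n-1$ continuous actors fail almost surely under any switching rule. On the same task, the best mean time to failure with $N+k$ actors of Lipschitz constant $\lambda$ is $\Theta(\lambda^{k+1})$ for $0\leq k<n$. Exact counts are also obtained for surveillance and sequential-visit formulas.
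\end{abstract}

\section{Introduction}

A robot with uncertain dynamics is commonly described by a Markov decision process (MDP), and a mission that never ends by a formula of linear temporal logic (LTL) \cite{Baier}. When the MDP is finite, reinforcement learning can maximize the probability of satisfying the formula \cite{Hahn,Bozkurt,Le}. Storing the policy is then no obstacle, since a table indexed by the MDP state and an automaton state is enough.

With continuous states and actions, the table has to be replaced. Cai, Hasanbeig, Xiao, Abate and Kan \cite{Cai}, building on \cite{Yuan,Hasanbeig}, attach an actor network to each automaton state and let the automaton switch among these modules. In their experiments the modular controller does far better than a single network. Their optimality analysis concerns unrestricted policies, and they leave the effect of function approximation open. Universal approximation does not settle it. A continuous actor that imitates a discontinuous policy is wrong on some small open set, and over an infinite horizon the robot may enter that set almost surely.

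In this work, we ask how many modules are needed for there to be no such loss. The answer is the number of automaton states plus the dimension of the state space.

\textbf{Related works:} Modular actors for temporal tasks are studied in \cite{Yuan,Hasanbeig,Cai,Li}. Convergence of surrogate values on continuous spaces is proved in \cite{Kazemi} under an assumption on the number of accepting visits, and \cite{Shao} lists guarantees for continuous states and actions as an open problem. Finite abstractions that are complete up to a small perturbation are constructed in \cite{Liu,Meng}, and abstractions by stochastic games in \cite{Majumdar}. Lemma~\ref{lem:table} is a variant of these results. Such abstractions produce discontinuous controllers whose number of constant pieces depends on the precision.

Topology is known to obstruct continuous feedback, including in safe reinforcement learning \cite{Zou}. The least number of continuous local rules for a single selection problem is the Schwarz genus \cite{Schwarz}, which underlies the topological complexity of motion planning \cite{Farber}. See \cite{Baryshnikov} for stabilization and \cite{Fingerprint} for a related question in function approximation. Two vector fields are enough to stabilize a point of a compact connected manifold when the fields can be chosen freely \cite{Montgomery}. The classical dimension bound on the genus, applied to each automaton state, leads to $N(n+1)$ actors. We know of no earlier sharp count for temporal tasks.

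Our construction uses the covers of Ostrand \cite{Ostrand}, which were applied to Lusternik--Schnirelmann category in \cite{Dranishnikov}. The gating layer adapts systematic sampling \cite{Madow}, and its existence was suggested by the connectivity of the complexes of homomorphisms between complete graphs \cite{Babson}. The lower bound is a quantitative relative of Lebesgue's covering theorem; compare \cite{Karasev}.

\textbf{Contributions:} The main result is that $N+n$ modules are sufficient for every system of dimension $n$ and every task with $N$ live automaton states (Theorem~\ref{thm:upper}), and that no smaller number is (Theorem~\ref{thm:patrol}). The logical cost and the geometric cost therefore add, and $n$ spare modules serve the whole automaton. The count depends neither on the dynamics, nor on the action dimension, nor on the precision. The controller can be learned in the limit from a simulator (Corollary~\ref{cor:learn}). In contrast, no number of modules is enough if only the labels drive the switching (Corollary~\ref{cor:labels}). We also find the exact order of the time to failure when spare modules are missing (Theorems~\ref{thm:rate} and~\ref{thm:patrol}), and give lower bounds for individual formulas (Theorems~\ref{thm:surv} and~\ref{thm:any}). These determine the worst-case count for each formula tested in \cite{Cai}.

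\section{Preliminaries}

Throughout, $|\cdot|$ is the maximum norm, $B(c,r)$ is the closed cube with center $c$ and radius $r$, $\mathbf 1$ is the all-ones vector, and $\clip(u)=\min\{1,\max\{0,u\}\}$. Any function built from finitely many affine maps, maxima and minima is computed exactly by a ReLU network.

\subsection{Continuous Labeled MDP and Disturbances}

A continuous labeled MDP is given by $\mathcal M=(S,A,f,\nu,L)$. The state space $S\subseteq\R^d$ is compact, and the action space $A$ is a compact convex subset of a Euclidean space. The labeling $L:S\to\Sigma$ is Borel, where $\Sigma\subseteq2^\Pi$ for a finite set $\Pi$ of propositions. The nominal dynamics are
\[
s_{t+1}=f(s_t,a_t,w_t),
\]
where $f$ is Borel with values in $S$, and the $w_t$ are independent with law $\nu$ on a standard Borel space. We write $\dim S$ for the covering dimension. It is at most $d$, and at most $n$ if $S$ lies in an $n$-dimensional manifold.

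A \emph{policy} $\xi$ chooses $a_t$ from the states and actions observed so far. An \emph{$\eta$-disturbance} sees the entire past, including $a_t$ and $w_t$, and chooses $s_{t+1}\in S$ with $|s_{t+1}-f(s_t,a_t,w_t)|\leq\eta$. Both are Borel and may be randomized. The case $\eta=0$ is the nominal MDP.

\subsection{LTL and Deterministic Rabin Automaton}

Every LTL formula $\phi$ is recognized by a deterministic Rabin automaton \cite{Baier} with state set $Q$, initial state $q_{\rm in}$ and transition function $\delta:Q\times\Sigma\to Q$. We place acceptance on transitions. A run is accepted if, for one of finitely many pairs of transition sets, it uses the first set finitely often and the second infinitely often. Along a path we put $q_0=\delta(q_{\rm in},L(s_0))$ and $q_{t+1}=\delta(q_t,L(s_{t+1}))$.

\begin{defn}
An automaton state is \emph{live} if the language accepted from it is neither $\emptyset$ nor $\Sigma^\omega$. The live states are numbered $1,\ldots,N$, and we assume $N\geq1$.
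\end{defn}

\section{Problem Statement}

The probability guaranteed by a policy $\xi$ from $s$, and the best such guarantee, are
\[
J^\xi_\eta(s)=\inf_{\eta\text{-disturbances}}\Pr{}^\xi_s\bigl[L(s_0)L(s_1)\cdots\models\phi\bigr],
\qquad
V_\eta(s)=\sup_\xi J^\xi_\eta(s).
\]
The supremum includes discontinuous policies with infinite memory.

\textbf{Assumption 1.} There is a nondecreasing function $\omega$ with $\omega(r)\to0$ as $r\to0$ such that, for all arguments,
\[
|f(s,a,w)-f(s',a',w)|\leq\omega\bigl(\max\{|s-s'|,|a-a'|\}\bigr).
\]

This assumption is in force throughout. It covers continuous deterministic dynamics, and continuous dynamics with additive noise, which may be degenerate. It places no condition on the shapes of the labeled regions.

\begin{defn}
A \emph{controller with $K$ modules} consists of continuous \emph{actors} $\kappa_1,\ldots,\kappa_K:S\to A$ and a \emph{selector}. At time $t$ the selector picks an index $i_t$, by any Borel and possibly randomized rule based on the history, and the action is $\kappa_{i_t}(s_t)$. The controller is \emph{neural} if the actors are ReLU networks and $i_t$ is the index of a largest output of a ReLU network that depends on $q_t$ and has input $s_t$.
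\end{defn}

\begin{problem}\label{prob}
Find the least number $K_n(\phi)$ with the following property. For every MDP with $\dim S\leq n$ and all $0\leq\eta<\eta'$, some controller $\xi$ with $K_n(\phi)$ modules satisfies
\begin{equation}\label{eq:goal}
J^\xi_\eta(s)\geq V_{\eta'}(s)\qquad\text{for all }s\in S.
\end{equation}
\end{problem}

\begin{rem}
The margin $\eta'-\eta$ may be arbitrarily small, but it cannot be removed. Let $g:[0,1]\to[0,1]$ be continuous, onto, and monotone on no interval. Take $S=[0,1]\cup[2,3]$ and $A=[0,1]$. From $s\in[0,1]$ the system moves to $2+|g(a)-s|$, and from $[2,3]$ it moves to a uniform point of $[0,1]$. A Borel right inverse of $g$ avoids $(2,3]$ forever. For a continuous actor $\kappa$, the closed set $\{s\in[0,1]:g(\kappa(s))=s\}$ contains no interval, since otherwise $g$ would be monotone on the image of that interval. Finitely many actors thus miss an open set, and they fail almost surely.
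\end{rem}

\section{Architecture Design}

The controller has two ingredients. Section~\ref{sec:table} gives a table of actions, each of which stays valid on a neighborhood. Section~\ref{sec:handover} gives a rule by which actors pass automaton states to one another.

\subsection{Local Action Table}\label{sec:table}

\begin{lem}\label{lem:table}
Let $0\leq\eta<\eta'$. There are $\varepsilon>0$, a finite $\varepsilon$-net $Z\subseteq S$ and a table $\beta:Z\times Q\to A$ such that \eqref{eq:goal} holds for every policy $\xi$ which, whenever $q_t$ is live, plays an action in
\[
\Act(s_t,q_t)=\{\beta(z,q_t):z\in Z,\ |z-s_t|\leq2\varepsilon\}.
\]
\end{lem}
\begin{proof}
See Appendix~\ref{app:table}.
\end{proof}

For each nonempty $U\subseteq S$ of diameter at most $\varepsilon$, fix $z_U\in Z$ within $\varepsilon$ of some point of $U$. Then
\begin{equation}\label{eq:valid}
\beta(z_U,q)\in\Act(s,q)\qquad\text{for all }s\in U\text{ and }q\in Q.
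\end{equation}

\subsection{Hand-Over Layer}\label{sec:handover}

A continuous actor can output one table entry on a small cell, but it is of no use while it moves to the entry of the next cell. We will arrange that at most $n$ actors are between cells at any state. The remaining $N$ must then be matched with the $N$ live automaton states. The matching has to change with the state, and an actor can take up a new automaton state only while it is not needed for any. The following layer produces such a matching.

Let $K\geq N$, and let $x\in[0,1]^K$ describe how available the actors are. Put
\[
P_0=0,\qquad P_i=x_1+\cdots+x_i,\qquad m_q=\Bigl(q-\frac12\Bigr)\frac{P_K}{N},\qquad\theta=\frac1{8N}.
\]
Actor $i$ owns the interval $[P_{i-1},P_i]$, and automaton state $q$ owns the window $[m_q-\theta,m_q+\theta]$. Their overlap defines the ReLU network
\begin{equation}\label{eq:h}
h_{q,i}(x)=\clip\Bigl(\frac K{2\theta}\bigl(\min\{P_i,m_q+\theta\}-\max\{P_{i-1},m_q-\theta\}\bigr)\Bigr).
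\end{equation}

\begin{lem}\label{lem:handover}
If $x_i=0$, then $h_{q,i}(x)=0$ for all $q$. If at least $N$ coordinates of $x$ equal $1$, then
\begin{enumerate}
\item[(a)] for each $q$ there is an $i$ with $h_{q,i}(x)=1$;
\item[(b)] for each $i$ there is at most one $q$ with $h_{q,i}(x)>0$.
\end{enumerate}
\end{lem}
\begin{proof}
The first claim holds because an interval of length zero has no overlap. For (a), $P_K\geq N$ implies that each window lies in $[0,P_K]$. One of the $K$ intervals therefore overlaps it in length at least $2\theta/K$.

For (b), fix $N$ coordinates equal to $1$, and let $\Delta=P_K-N$ be the sum of the others. Suppose that interval $i$ meets the windows of $q$ and $q'>q$. Then
\[
P_{i-1}\leq m_q+\theta,\qquad P_i\geq m_q+1+\Delta/N-\theta.
\]
Since $P_i-P_{i-1}\leq1$, we obtain $\Delta\leq2\theta N=1/4$ and $|P_{i-1}-m_q|\leq\theta\leq1/8$. However, $P_{i-1}$ is an integer plus a number in $[0,\Delta]$, while $m_q$ is $q-1/2$ plus a number in $[0,\Delta]$. Hence $|P_{i-1}-m_q|\geq1/2-\Delta\geq1/4$, a contradiction.
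\end{proof}

\section{Modular Control Synthesis}

Section~\ref{sec:upper} assembles the controller, Section~\ref{sec:learn} obtains it from samples, and Section~\ref{sec:rate} treats the case of too few modules.

\subsection{Shared Actors}\label{sec:upper}

We use Ostrand's theorem \cite{Ostrand} in the following form. Let $S$ be a compact metric space with $\dim S\leq n$, let $K\geq n+1$, and let $\varepsilon>0$. Then there are finite families $\mathcal U_1,\ldots,\mathcal U_K$, each consisting of pairwise disjoint open sets of diameter at most $\varepsilon$, such that every point is covered by at least $K-n$ of the families.

\begin{thm}\label{thm:upper}
Let $\phi$ have a deterministic Rabin automaton with $N$ live states, and let $\dim S\leq n$. For all $0\leq\eta<\eta'$, there is a neural controller with $N+n$ modules that satisfies \eqref{eq:goal}. In particular, $K_n(\phi)\leq N+n$.
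\end{thm}
\begin{proof}
Take $\varepsilon,Z,\beta$ from Lemma~\ref{lem:table}, and Ostrand families for $K=N+n$. Call their nonempty members cells. For each $p\in S$, choose $r_p>0$ such that $B(p,2r_p)\cap S$ lies in every cell that contains $p$. By compactness, the cubes $B(p,r_p)$ with $p$ in some finite set $S_0$ cover $S$. Define
\[
\chi_U(s)=\max_{p\in S_0\cap U}\clip\bigl(2-|s-p|/r_p\bigr),
\qquad
x_i(s)=\sum_{U\in\mathcal U_i}\chi_U(s),
\]
where an empty maximum is $0$. The function $\chi_U$ vanishes on $S\setminus U$, so $x(s)\in[0,1]^K$. If $s\in B(p,r_p)$ with $p\in S_0$, then $\chi_U(s)=1$ for every cell $U$ containing $p$. Thus at least $N$ coordinates of $x(s)$ equal $1$, for every $s\in S$.

Let $x^{i,U}(s)$ be $x(s)$ with its $i$th coordinate replaced by $\chi_U(s)$. Fix $a_*\in A$ and set
\begin{equation}\label{eq:actor}
\kappa_i(s)=a_*+\sum_{U\in\mathcal U_i}\sum_{q=1}^N h_{q,i}\bigl(x^{i,U}(s)\bigr)\bigl(\beta(z_U,q)-a_*\bigr).
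\end{equation}
This is a ReLU network. By Lemma~\ref{lem:handover}, the terms with $s\notin U$ vanish. At most one $U\in\mathcal U_i$ contains $s$, and for it $x^{i,U}(s)=x(s)$. By Lemma~\ref{lem:handover}(b), at most one coefficient in \eqref{eq:actor} is nonzero. Hence $\kappa_i(s)\in A$ by convexity.

When $q_t=q$ is live, select an index $i$ that maximizes $h_{q,i}(x(s_t))$. Otherwise select index $1$. In the live case the maximum is $1$ by Lemma~\ref{lem:handover}(a). Then $x_i(s_t)>0$, so $s_t$ lies in a cell $U\in\mathcal U_i$, and $\kappa_i(s_t)=\beta(z_U,q)$. By \eqref{eq:valid} this action is in $\Act(s_t,q_t)$, and Lemma~\ref{lem:table} applies.
\end{proof}

\begin{cor}
Fix $s\in S$. For all but countably many $\eta\geq0$, the supremum of $J^\xi_\eta(s)$ over neural controllers with $N+n$ modules equals $V_\eta(s)$. This holds for the nominal MDP whenever $V_\eta(s)\to V_0(s)$ as $\eta\downarrow0$.
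\end{cor}
\begin{proof}
Let $\eta'\downarrow\eta$ in Theorem~\ref{thm:upper}. The function $\eta\mapsto V_\eta(s)$ is monotone, so it has at most countably many discontinuities.
\end{proof}

\begin{rem}
Suppose that the actors may also read a signal that is a function of the automaton state. Applying the construction to each signal value replaces $N$ by the largest number of live states with a common signal. If the actors read the whole automaton state, $n+1$ of them suffice for every formula. In \cite{Cai} they read the tracking-frontier set. A deterministic generalized B\"uchi automaton with state set $Q$, paired with this set, is a deterministic B\"uchi automaton, so $|Q|+n$ such actors suffice.
\end{rem}

\subsection{Learning the Table}\label{sec:learn}

\begin{cor}\label{cor:learn}
Suppose that $S,A,L$ and $\omega$ are known, and that a simulator returns independent samples of $f(s,a,w)$ for chosen $(s,a)$. Given $\eta<\eta'$, a learner can output a sequence of neural controllers with $N+n$ modules of which, almost surely, all but finitely many satisfy \eqref{eq:goal}.
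\end{cor}
\begin{proof}
Only $\beta$ depends on the unknown dynamics. It is an optimal memoryless strategy in the finite game of Appendix~\ref{app:table}, whose chance moves can be sampled. Sample all of them repeatedly, and let $\beta$ be optimal at every vertex of the empirical game. Almost surely, the empirical probabilities converge and eventually have the true supports.

For fixed supports, the guarantee of a memoryless strategy is one minus the opponent's maximal probability of reaching a fixed union of end components \cite{Baier}. This is continuous in the positive transition probabilities. There are finitely many deterministic memoryless strategies, so those that are not optimal in the true game are eventually never chosen.
\end{proof}

\subsection{Fewer Spare Modules}\label{sec:rate}

With $k<n$ spare modules, the construction fails only near a set of codimension $k+1$.

\begin{thm}\label{thm:rate}
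Let $S\subseteq\R^n$, and suppose that the nominal transition laws have uniformly bounded Lebesgue densities. Fix $s_0\in S$, $\eta'>0$ and $0\leq k<n$. There is a constant $C$ such that, for all large $\lambda$, there are a controller with $N+k$ actors of Lipschitz constant at most $\lambda$ and a policy $\xi$ with $J_0^\xi(s_0)\geq V_{\eta'}(s_0)$ with the following property. Driven by the same noise from $s_0$, their nominal paths agree up to any time $t$ with probability at least $1-Ct\lambda^{-(k+1)}$.
\end{thm}
\begin{proof}
See Appendix~\ref{app:rate}.
\end{proof}

\section{Case Studies}

The case studies are analytical, and they show that the preceding bounds are sharp. All of them use one geometric obstruction, and the three theorems allow arbitrary selectors.

\subsection{A Junction with Limited Actuation}\label{sec:junction}

Fix $n,N\geq1$, and let $A=[-1,1]^n$ and $\tau=1/(100N)$. The junction is $H=B(0,11\tau)$, and its core is $H_0=B(0,8\tau)$. There are $N$ sets of exits,
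\[
C_1=\{-1,1\}^n,\qquad C_q=\Bigl\{\frac q{2N}\mathbf 1\Bigr\}\quad(2\leq q\leq N).
\]
Distinct exits are at least $50\tau$ apart. For every $s\in H$ and every $q$, some $a\in A$ gives $s+a\in C_q$. For $q=1$, take the corner whose signs agree with those of $s$. We say that an actor $\kappa$ \emph{serves $q$ at $s$} if $\dist(s+\kappa(s),C_q)\leq2\tau$.

\begin{lem}\label{lem:junction}
Take $N+k$ continuous actors, where $0\leq k<n$. Let $D_q$ be the set of $s\in H_0$ at which no actor serves $q$, and let $D=\bigcup_qD_q$. Then $\vol D>0$. If the actors are $\lambda$-Lipschitz with $\lambda\geq1$, then $\vol D\geq c\lambda^{-(k+1)}$, where $c>0$ depends only on $n$ and $N$.
\end{lem}
\begin{proof}
For $v\in C_1$ and $s\in H_0$, put
\[
\alpha_v(s)=\max_i\clip\bigl(3-|s+\kappa_i(s)-v|/\tau\bigr),\qquad\alpha(s)=\sum_v\alpha_v(s),
\]
\[
F(s)=\frac{\sum_v\alpha_v(s)\,v+\max\{0,1-\alpha(s)\}\,s/(8\tau)}{\max\{1,\alpha(s)\}}.
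\]
The map $F$ is continuous, and $F(s)$ is a convex combination of points of $[-1,1]^n$. If $s_j=8\tau$, then the $j$th coordinate of each $s+\kappa_i(s)$ is at least $8\tau-1$. Hence $\alpha_v(s)=0$ whenever $v_j=-1$, and $F_j(s)=1$. Likewise $F_j(s)=-1$ if $s_j=-8\tau$.

Let $s\in H_0\setminus D$. Some actor serves $1$, so $\alpha(s)\geq1$. There are also $N-1$ distinct actors that serve $2,\ldots,N$, and these contribute to no $\alpha_v(s)$. Each of the other $k+1$ actors contributes to at most one. Therefore $F(s)$ is a convex combination of at most $k+1$ corners.

Fix the last $n-k-1$ coordinates of $s$. This gives a $(k+1)$-dimensional slice $X$ of $H_0$. Let $\tilde F:X\to[-1,1]^{k+1}$ consist of the first $k+1$ coordinates of $F$. It sends each facet into the corresponding facet, so it is onto by the Poincar\'e--Miranda theorem \cite{Kulpa}. The set $\tilde F(X\setminus D)$ lies in finitely many simplices of dimension at most $k$. Consequently $\tilde F(X\cap D)$ has full measure in $[-1,1]^{k+1}$.

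In particular, $D$ is nonempty. It is relatively open in $H_0$, so its volume is positive. In the Lipschitz case, $\tilde F$ is $C\lambda$-Lipschitz with $C=C(n,N)$, and so $\vol_{k+1}(X\cap D)\geq2^{k+1}(C\lambda)^{-(k+1)}$. Integrating over the slices finishes the proof.
\end{proof}

By repeating actors, the conclusion $\vol D>0$ holds for any number of actors below $N+n$.

\subsection{Patrol and Surveillance}

Define the disjoint goal regions $G_q=\bigcup_{c\in C_q}B(5\cdot\mathbf 1+c,11\tau)$, labeled $\{\goal_q\}$. The junction $H$ is labeled $\emptyset$. We will use the following fact.
\begin{quote}
$(*)$ Let $G$ be $H$ or one of the $G_q$. If $y$ is farther than $2\tau$ from the center of every cube of $G$, then at least $1/20$ of $B(y,10\tau)$ lies outside $G$.
\end{quote}
Indeed, $B(y,10\tau)$ meets at most one cube of $G$. In some coordinate it extends beyond that cube by more than $\tau$, and its width is $20\tau$.

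\textbf{(1) Ordered patrol.} A point robot in $S=[-2,8]^n$ moves by
\begin{equation}\label{eq:robot}
s_{t+1}=\psi(s_t)+a_t+w_t,\qquad w_t\text{ uniform on }B(0,10\tau).
\end{equation}
The drift $\psi$ acts on each coordinate by the continuous function that equals $u+5$ for $u\leq1$, equals $0$ for $u\geq3$, and is affine on $[1,3]$. States outside $H$ and the goals are labeled $\{\bad\}$, and $\Sigma$ consists of the labels that occur. With $\goal=\bigvee_q\goal_q$ and indices modulo $N$, the task is
\[
\phi_{\rm pat}=\square\lnot\bad\ \land\ (\lnot\goal\mathbin{\mathsf U}\goal_1)\ \land\ \bigwedge_{q=1}^N\square\bigl(\goal_q\to\bigcirc(\lnot\goal\mathbin{\mathsf U}\goal_{q+1})\bigr).
\]
Its automaton remembers which goal is due. It has $N$ live states and a rejecting sink. The \emph{time to failure} is the time at which the sink is entered.

\begin{thm}\label{thm:patrol}
Consider system \eqref{eq:robot} with task $\phi_{\rm pat}$, started at $0$.
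\begin{enumerate}
\item[(a)] $V_\tau(0)=1$, so a neural controller with $N+n$ modules succeeds almost surely in the nominal MDP.
\item[(b)] Every controller with fewer than $N+n$ modules fails almost surely in the nominal MDP. Hence $K_n(\phi_{\rm pat})=N+n$.
\item[(c)] For $0\leq k<n$, the supremum of the nominal mean time to failure over controllers with $N+k$ actors of Lipschitz constant at most $\lambda$ is $\Theta(\lambda^{k+1})$ as $\lambda\to\infty$.
\end{enumerate}
\end{thm}
\begin{proof}
(a) In $H$, play $a$ with $s+a\in C_q$, where $q$ is due. In a goal, play $0$. Noise and disturbance together have norm at most $11\tau$, so the intended region is always reached. Now apply Theorem~\ref{thm:upper}.

(b) By Lemma~\ref{lem:junction}, some $q$ has $\vol D_q\geq(\vol D)/N>0$. One step cannot lead from $H$ to $H$, or from a goal to a goal. Until failure, the path therefore visits $H,G_1,H,G_2,\ldots$ with period $2N$.

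Condition on any history without failure that ends in $G_{q-1}$, and on the action $a$ taken there. The next state is uniform on $B(a,10\tau)$. If $|a|>2\tau$, it misses $H$ with probability at least $1/20$, by $(*)$. Otherwise $H_0\subseteq B(a,10\tau)$, and the next state is in $D_q$ with probability $(20\tau)^{-n}\vol D_q$. From $D_q$, every actor misses $G_q$ with probability at least $1/20$, again by $(*)$. Each round thus has conditional failure probability at least
\[
p=\tfrac1{20}(20\tau)^{-n}\vol D_q>0.
\]

(c) The preceding argument bounds the mean time to failure by $O(N/p)$, which is $O(\lambda^{k+1})$ by Lemma~\ref{lem:junction}. Conversely, apply Theorem~\ref{thm:rate} with $\eta'=\tau$. The comparison policy succeeds almost surely, so the controller fails by time $t$ with probability at most $Ct\lambda^{-(k+1)}$. Take $t=\lfloor\lambda^{k+1}/(2C)\rfloor$.
\end{proof}

The next corollary shows that the selector must look at the continuous state. It applies to modules switched by any deterministic automaton, with or without a tracking frontier.

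\begin{cor}\label{cor:labels}
Take $N=1$ and any $n\geq1$, so that $\phi_{\rm pat}$ is equivalent to $\square\lozenge\goal_1\land\square\lnot\bad$. A controller with any finite number of modules, whose selector depends only on the labels seen so far, fails almost surely in system \eqref{eq:robot} started at $0$.
\end{cor}
\begin{proof}
The junction has a single label, so the choice of actor there does not depend on where in $H$ the robot lands. Apply Lemma~\ref{lem:junction} with $k=0$ to each actor separately. The proof of Theorem~\ref{thm:patrol}(b) then applies with the least of the resulting numbers $p$.
\end{proof}

\textbf{(2) Surveillance.} The recurrent tasks of \cite{Cai} allow the goals to be visited in any order.

\begin{thm}\label{thm:surv}
Let $\phi$ be $\bigwedge_{q=1}^N\square\lozenge\goal_q$, with or without the conjunct $\square\lnot\bad$. Then $K_n(\phi)=N+n$ for all $n\geq1$.
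\end{thm}
\begin{proof}
An automaton that waits for the goals in cyclic order has $N$ live states, which gives the upper bound. For the lower bound, let $S=H\cup B(5\cdot\mathbf 1,2)$, with label $\emptyset$ outside the goals. There is no noise. From $s\in H$ the system moves to $5\cdot\mathbf 1+s+a$, and from the other cube it moves to $0$. Aiming at the exit sets in turn shows that $V_{11\tau}(0)=1$.

Given fewer than $N+n$ actors, take $q$ and $s^*\in D_q$ from Lemma~\ref{lem:junction}. A $10\tau$-disturbance can place every return to $H$ at $s^*$. By $(*)$, it can then place the next state outside $G_q$. The goal $G_q$ is never visited after time $1$, so $J^\xi_{10\tau}(0)=0$.
\end{proof}

\subsection{Arbitrary Formulas}

The \emph{residual} of $\phi$ after a finite word $u$ is $\{o\in\Sigma^\omega:uo\models\phi\}$. For each letter $\ell$, count the distinct residuals, other than $\emptyset$ and $\Sigma^\omega$, after words that end in $\ell$. Let $r(\phi)$ be the largest of these counts. Note that $r(\phi)\geq1$ unless the first letter always decides $\phi$.

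\begin{thm}\label{thm:any}
Let $r(\phi)\geq1$, and let $\phi$ have a deterministic Rabin automaton with $N$ live states. For all $n\geq1$,
\[
r(\phi)+n\leq K_n(\phi)\leq N+n.
\]
\end{thm}
\begin{proof}
The upper bound is Theorem~\ref{thm:upper}. For the lower bound, see Appendix~\ref{app:any}.
\end{proof}

\subsection{Results Summary}

By Theorem~\ref{thm:any}, $K_n(\phi)=n+O_\phi(1)$ for every formula that is not always decided by its first letter. Table~\ref{tab} gives the exact counts for the tasks of \cite{Cai}, with their safety clauses read as ``never unsafe.'' The first three rows follow from Theorem~\ref{thm:surv}. In the last three, the live states record how much of the sequence has been completed. They have distinct languages and each has a self-loop on $\emptyset$, so $r(\phi)=N$. The entries are worst cases over all systems of dimension $n$, and a particular benchmark may need fewer modules.

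\begin{table}[ht]
\centering
\caption{Exact worst-case number of modules in dimension $n\geq1$.}\label{tab}
\begin{tabular}{l|l|c}
\hline
Task in \cite{Cai} & Formula & $K_n$\\
\hline
$\varphi_{B1}$ & $\square\lozenge\goal_1\land\square\lozenge\goal_2$ & $2+n$\\
$\varphi_{C1}$, $\varphi_{Melas}$ & $\square\lozenge\goal_1\land\square\lozenge\goal_2\land\square\lnot\bad$ & $2+n$\\
$\varphi_{Victoria}$ & $\square\lozenge\goal_1\land\cdots\land\square\lozenge\goal_{12}\land\square\lnot\bad$ & $12+n$\\
$\varphi_{B2}$ & $\lozenge(\goal_1\land\lozenge\goal_2)$ & $2+n$\\
$\varphi_{C2}$ & $\lozenge(\goal_1\land\lozenge\goal_2)\land\square\lnot\bad$ & $3+n$\\
$\varphi_{P}$ & $\lozenge(\goal_1\land\lozenge(\goal_2\land\lozenge\goal_3))\land\square\lnot\bad$ & $4+n$\\
\hline
\end{tabular}
\end{table}

\section{Conclusions}

One continuous actor per automaton state can lose the entire satisfaction probability of an LTL task. Adding $n$ spare actors and sharing the pool recovers everything that any policy can guarantee with a positive margin, and $n-1$ spares do not. The results concern what modular controllers can represent. They do not show that policy gradient training finds such a controller, and the actors constructed here may be large. For a general formula, the position of $K_n(\phi)-n$ between $r(\phi)$ and $N$ remains open.

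\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:table}}\label{app:table}

Let $\rho=(\eta+\eta')/2$, and choose $\varepsilon$ with $\omega(2\varepsilon)<(\eta'-\eta)/2$. Take finite $\varepsilon$-nets $Z\subseteq S$ and $A_0\subseteq A$. Define
\[
Y_{z,\ell}=\{y\in S:|y-z|\leq2\varepsilon,\ L(y)=\ell\},
\]
\[
O(z,b,w)=\{(z',\ell)\in Z\times\Sigma:\dist(f(z,b,w),Y_{z',\ell})<\rho\}.
\]
The set $O(z,b,w)$ is nonempty, takes finitely many values, and is Borel in $w$.

Consider the following finite game. At $(z,q)\in Z\times Q$, the player picks $b\in A_0$. Chance draws the set $O(z,b,w)$ with $w\sim\nu$. The opponent picks a pair $(z',\ell)$ from that set, and play continues at $(z',\delta(q,\ell))$. The player wins if the automaton transitions satisfy the Rabin condition. A finite turn-based stochastic Rabin game has a value at every vertex, and the Rabin player has a deterministic memoryless strategy that is optimal from all vertices \cite{Chatterjee}. Acceptance on transitions is covered by subdividing edges. Let $v(z,q)$ be the value and $\beta$ such a strategy.

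We use one observation twice. Suppose that, in a random play, each chance move has the prescribed conditional law given the play so far. Then the play is generated by a pair of randomized strategies, namely the conditional laws of the two players' moves.

Fix $s_0\in S$, and let $q_0=\delta(q_{\rm in},L(s_0))$.

\textbf{Step 1:} \emph{If $z_0\in Z$ and $|z_0-s_0|\leq2\varepsilon$, then $V_{\eta'}(s_0)\leq v(z_0,q_0)$.} Fix a policy, a number $\gamma>0$, and an opponent strategy that holds the player to $v(z_0,q_0)+\gamma$. We define a disturbance that maintains $z_t\in Z$ with $|z_t-s_t|\leq2\varepsilon$. It rounds $a_t$ to a nearest $b_t\in A_0$, and lets the opponent strategy pick $(z_{t+1},\ell)\in O(z_t,b_t,w_t)$. It then takes $s_{t+1}$ to be the first point, in a fixed countable dense subset of $Y_{z_{t+1},\ell}$, at distance less than $\rho$ from $f(z_t,b_t,w_t)$. This rule is Borel, and
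\[
|s_{t+1}-f(s_t,a_t,w_t)|<\rho+\omega(2\varepsilon)<\eta'.
\]
The path and the play have the same automaton run. Since $w_t$ is independent of everything before it, the observation bounds the satisfaction probability by $v(z_0,q_0)+\gamma$. Let $\gamma\to0$.

\textbf{Step 2:} Let $\xi$ be as in the lemma, and fix an $\eta$-disturbance. Once $q_t$ is not live, the outcome is decided. We may therefore assume that $a_t\in\Act(s_t,q_t)$ at all times. Let $z_t$ be the first point of $Z$ with $|z_t-s_t|\leq2\varepsilon$ and $a_t=\beta(z_t,q_t)$. Then
\[
|s_{t+1}-f(z_t,a_t,w_t)|\leq\eta+\omega(2\varepsilon)<\rho,
\]
so $(z_{t+1},L(s_{t+1}))\in O(z_t,a_t,w_t)$. The sequence $(z_t,q_t)$ is thus a play in which the player follows $\beta$, and $w_t$ is independent of the play up to $(z_t,q_t,a_t)$. Conditionally on $z_0$, the observation shows that the play is won with probability at least $v(z_0,q_0)$. By Step 1, this is at least $V_{\eta'}(s_0)$. \qed

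\subsection{Proof of Theorem~\ref{thm:rate}}\label{app:rate}

Apply Lemma~\ref{lem:table} with $\eta=0$, and let $K=N+k$. For $1\leq i\leq K$, the walls of grid $i$ are the hyperplanes on which some coordinate lies in $c+\varepsilon(i/K+\mathbb Z)$. Choose the offset $c$ so that the initial state is on no wall. Let $\mathcal U_i$ consist of the nonempty intersections of $S$ with the open cubes of grid $i$.

Let $r>0$ be smaller than $\varepsilon/(2K)$ and than the distance from the initial state to the walls. For the cell $U$ cut out by the open cube $\hat U$, put $\chi_U(s)=\clip(\dist(s,\R^n\setminus\hat U)/r)$. Define $x$, the actors and the selector as in Theorem~\ref{thm:upper}, and compose each actor with the Euclidean projection onto $A$. The cells and the functions \eqref{eq:h} do not depend on $r$. Hence the actors are $C_1/r$-Lipschitz, with $C_1$ independent of $r$.

Let $E$ be the set of states at which fewer than $N$ coordinates of $x$ equal $1$. A point of $E$ is within $r$ of walls of $k+1$ different grids. Parallel walls of different grids are more than $2r$ apart, so these $k+1$ walls are normal to distinct axes. Since $S$ is bounded, $\vol E\leq C_2r^{k+1}$.

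Outside $E$, the proof of Theorem~\ref{thm:upper} shows that the controller plays in $\Act(s_t,q_t)$ whenever $q_t$ is live. Let $\xi$ agree with the controller outside $E$, and play the first element of $\Act(s_t,q_t)$ on $E$. By Lemma~\ref{lem:table}, $J_0^\xi(s_0)\geq V_{\eta'}(s_0)$. The two paths agree until they enter $E$, and $s_0\notin E$. If $\Lambda$ bounds the densities, they enter $E$ by time $t$ with probability at most $t\Lambda C_2r^{k+1}$. Take $r=C_1/\lambda$. \qed

\subsection{Proof of Theorem~\ref{thm:any}}\label{app:any}

Write $r=r(\phi)$. Choose words $u_1,\ldots,u_r$ that end in the same letter $\ell$ and have distinct residuals $R_1,\ldots,R_r$, none equal to $\emptyset$ or $\Sigma^\omega$. We use the junction of Section~\ref{sec:junction} with $r$ in place of $N$. The exits in $C_q$ will lead to a random continuation that is strictly best for $R_q$.

\textbf{Continuations.} Every nonempty $\omega$-regular language contains an ultimately periodic word. Hence there are ultimately periodic words $o^1,\ldots,o^M$ such that the vectors $b_q\in\{0,1\}^M$, with $b_{q,j}=1$ exactly when $o^j\in R_q$, are distinct and nonconstant. Subtract the mean of its entries from $b_q$, and scale the result to a Euclidean unit vector $e_q$. The $e_q$ are distinct, because the signs of $e_q$ determine $b_q$. For $y\in\R^n$, define
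\[
\mu(y)=\frac1M\Bigl(\mathbf 1+\sum_{q=1}^r\clip\Bigl(1-\frac{\dist(y,C_q)}{2\tau}\Bigr)e_q\Bigr).
\]
At most one term of the sum is nonzero, so $\mu(y)$ is a probability vector. Let $v_q=\langle b_q,\mathbf 1+e_q\rangle/M$. Since $\langle e_q,e_{q'}\rangle<1$ for $q\neq q'$, there is $\gamma>0$ such that, for all $q$,
\begin{equation}\label{eq:gap}
\langle b_q,\mu(y)\rangle=v_q\ \text{ if }y\in C_q,
\qquad
\langle b_q,\mu(y)\rangle\leq v_q-\gamma\ \text{ if }\dist(y,C_q)>2\tau.
\end{equation}
Fix $\zeta>0$ with $M\zeta<\gamma/2$. Write the words $o^j$ with a common preperiod and period. Their letters are then indexed by a finite set of positions $p$, with first position $0$ and a successor map $p\mapsto p^+$.

\textbf{The MDP.} The state space consists of the following pieces, placed in $\R^{n+1}$ at mutual distance greater than $1$. Its dimension is $n$.
\begin{itemize}
\item For each $q$, a chain of isolated points spells $u_q$ without its last letter. Each point moves to the next, and the last moves to the center of $H$.
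\item For each position $p$, there is a segment $\{p\}\times[1,M]$. The point $(p,y)$ carries letter $p$ of $o^j$, where $j$ is the integer nearest to $y$, with ties rounded down. It moves to $(p^+,g(y))$, where $g:[1,M]\to[1,M]$ is continuous and equals $j$ within distance $1/4$ of each integer $j$.
\item The junction $H$ is labeled $\ell$. With $w$ uniform on $[0,1]$, a state $s\in H$ moves under action $a$ to $(0,y)$, where
\[
y=1+\sum_{j=1}^{M-1}\clip\Bigl(\frac{w-\mu_1(s+a)-\cdots-\mu_j(s+a)}{\zeta}\Bigr).
\]
\end{itemize}
Assumption 1 holds. Outside an event of probability at most $M\zeta$, the number $y$ coincides with a random index $j$ of law $\mu(s+a)$. In that case no disturbance of size at most $11\tau<1/4$ can prevent the remaining trace from being $o^j$. Thus, if $u_q$ has been read and action $a$ is taken at $s\in H$, the satisfaction probability is within $M\zeta$ of $\langle b_q,\mu(s+a)\rangle$.

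\textbf{Comparison.} Let $\xi$ have fewer than $r+n$ modules. Lemma~\ref{lem:junction} gives $q$ and $s^*\in H_0$ such that no actor serves $q$ at $s^*$. Let $s_0$ be the first point of the chain of $u_q$, or $s^*$ if that chain is empty. A $10\tau$-disturbance can make the path enter $H$ at $s^*$. An unrestricted policy can play $a$ with $s+a\in C_q$, wherever it enters $H$. By \eqref{eq:gap},
\[
J^\xi_{10\tau}(s_0)\leq v_q-\gamma+M\zeta<v_q-M\zeta\leq V_{11\tau}(s_0).
\]
Hence \eqref{eq:goal} fails for $\xi$, and $K_n(\phi)\geq r+n$. \qed

\end{document}
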